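\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{A Short Analysis of Pivot Sampling for Consensus Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consensus clustering asks for one partition of a set that disagrees as little as possible with $k$ given partitions. Cordner and Kollios stated that the better of two candidates, Pivot run on $R$ sampled inputs and a random input, is an expected $[(6/7)g(R)+5/7]$-approximation. Here $g$ is defined through a normal estimate of a binomial tail.

We give a short, self-contained proof. It charges the mistakes of Pivot to pairs of samples that disagree with the optimum in the same place. The expected charge is proportional to what a random input saves over the factor 2, so a weighted average cancels it.

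The statement needs a correction: it is false for $R=2$. We prove it for every other $R$, with arbitrary tie-breaking except that for $R=4$ we break ties by a fair coin. When the normal estimate is replaced by the exact tail, we prove it for every $R$ and every tie rule.
\end{abstract}

\section{Introduction}

The consensus clustering problem is to summarize several partitions of one set by a single partition. For instance, several librarians may each have sorted the same books into topics. A common catalogue pays one unit for each librarian and each pair of books that it treats differently from that librarian, and the goal is to pay as little as possible.

Ailon et al.\ \cite{acn} showed that the better of their Pivot algorithm and a random input clustering is an expected $11/7$-approximation. Pivot consults all $k$ inputs whenever it compares two nodes, which is slow for large $k$. Cordner and Kollios \cite{ck} proposed consulting only $R$ sampled inputs. Their main result \cite[Theorem 4.4]{ck} bounds the resulting ratio by $(6/7)g(R)+5/7$, for an explicit function $g$ that tends to 1.

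Their derivation follows a sampling error through three cases of Pivot's execution. It then inserts the factor $g(R)$ into the analysis of Ailon et al., which rests on a best-of-two theorem and a constrained maximization in three variables. Two steps are heuristic. A binomial tail is replaced by a normal one. Also, the maximization covers the bad triangles of the full majority graph, whereas the sample has bad triangles of its own.

Our proof uses none of these ingredients. Section~\ref{sec:cc} proves a charging lemma for Pivot on an arbitrary labeling, so the sampled run never has to be compared with the full run. The ratio $11/7$ follows in a few lines. In Section~\ref{sec:sampling} the same lines, applied to sample counts, give the sampling bound (Theorem~\ref{thm:main}).

Section~\ref{sec:exceptions}, which that proof does not need, treats the exceptions. It refutes the stated bound for $R=2$, and shows that with the exact binomial tail there are no exceptions at all. One case of the original statement remains undecided: $R=4$ when ties are not broken fairly, as under the rule of \cite[Section 2.1]{ck} that joins tied pairs. There we prove $11/6\approx1.83$, while the stated value is about $1.79$.

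\subsection{Related Work}

\subsubsection{The Pivot Algorithm}

Pivot and its analysis through bad triangles are due to Ailon et al.\ \cite{acn}, as is the idea of bounding the better of two candidates by a weighted average. Van Zuylen and Williamson \cite{vzw} analyzed pivoting round by round, with a budget for each pair. Lemma~\ref{lem:pivot} is a form of their argument.

\subsubsection{Consensus Clustering}

Ailon et al.\ also obtained the ratio $4/3$ by LP rounding. Azgor et al.\ \cite{azgor} recently improved this to $1.21+\varepsilon$. Their Lemma 2.5 shows that running any algorithm of ratio at most 2 on $R$ samples adds at most $5/\sqrt R$ to its ratio. This does not imply the bound studied here, whose excess over $11/7$ is about $0.29/\sqrt R$ for large $R$.

\subsubsection{Medians from Small Samples}

Chakraborty et al.\ \cite{cdk} and Carmel et al.\ \cite{cdn} aggregate rankings using the principle that either some input is a good median, or a few inputs have nearly disjoint disagreements with the optimum. With three samples, Carmel et al.\ obtain ratios arbitrarily close to $1.75$ for Hamming distance and, by pivoting, $1.9$ for weighted Kendall distance. We use the same principle: the sum over all pairs of our quantities $X_e(X_e-1)$ is what they call the total slack. What we add is a lower bound on these quantities on each bad triangle (Lemma~\ref{lem:cover}), which yields $11/7$ in the limit.

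\section{Weighted Correlation Clustering}\label{sec:cc}

Let $\C_1,\dots,\C_k$ be clusterings of a finite set $V$. A \emph{labeling} marks each pair of nodes $+$ (together) or $-$ (apart), so every clustering is a labeling. The \emph{cost} of a clustering is the number of pairs on which it disagrees with $\C_i$, averaged over $i$.

Fix a labeling $L$, and let $a_e$ be the fraction of inputs that disagree with $L$ on the pair $e$. A clustering pays $a_e$ for $e$ if it follows the label, and $1-a_e$ otherwise. A triangle is \emph{bad} if its labels are $+,+,-$. No clustering follows all three labels of a bad triangle $t$. Averaging over the inputs gives
\begin{equation}\label{eq:triangle}
\sum_{e\in t}a_e\ge1 .
\end{equation}
A \emph{cover} is a family of numbers $c_e\ge0$ with $\sum_{e\in t}c_e\ge1$ for every bad triangle $t$.

\subsection{The Pivot Algorithm}

In each round, Pivot picks a uniformly random unclustered node $u$. It forms a cluster from $u$ and all unclustered $v$ for which $uv$ is labeled $+$.

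\begin{lemma}\label{lem:pivot}
For every labeling and every cover, the expected cost of Pivot is at most $\sum_e(a_e+c_e)$.
\end{lemma}

\begin{proof}
A pair is decided in the first round that clusters one of its nodes. Call it \emph{reversed} if it is decided against its label. In a round with unclustered set $U$ and pivot $u$, the reversed pairs are exactly the pairs $vw$ in $U\setminus\{u\}$ for which $uvw$ is bad. Given $U$, the expected sum of $1-2a_e-c_e$ over these pairs is therefore
\[
\frac1{|U|}\sum_{\text{bad }t\subseteq U}\ \sum_{e\in t}(1-2a_e-c_e)\le0,
\]
since each inner sum is at most $3-2-1$. Add this over the rounds, and let $F$ be the set of all reversed pairs. The expected cost is
\[
\sum_e a_e+\EE\sum_{e\in F}(1-2a_e)\le\sum_e a_e+\EE\sum_{e\in F}c_e\le\sum_e(a_e+c_e).\qedhere
\]
\end{proof}

\subsection{Application to Consensus Clustering}

Fix an optimal clustering $\C^*$, and let $y_e$ be the fraction of inputs that disagree with $\C^*$ on $e$. Then $\OPT=\sum_e y_e$. Call $e$ \emph{wrong} if $L$ disagrees with $\C^*$ on $e$. Every bad triangle contains a wrong pair. Moreover, $a_e=1-y_e$ if $e$ is wrong, and $a_e=y_e$ otherwise.

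Now let the labeling and its cover be random, chosen before Pivot runs, and put $q_e=\PP(e\text{ is wrong})$. Let \textsc{Best} return the cheaper of Pivot's output and a uniformly random input clustering.

\begin{lemma}\label{lem:best}
Let $\delta,K\ge0$, and suppose that every pair satisfies
\begin{equation}\label{eq:pair}
(1-2y_e)q_e+\EE c_e\le\delta y_e+Ky_e^2 .
\end{equation}
Then \textsc{Best} has expected cost at most $\bigl(2-\frac{2(1-\delta)}{K+2}\bigr)\OPT$.
\end{lemma}

\begin{proof}
Let $Q=\sum_e y_e^2$. Since $\EE a_e=y_e+(1-2y_e)q_e$, Lemma~\ref{lem:pivot} bounds the expected cost of Pivot by $(1+\delta)\OPT+KQ$. A random input has expected cost $\sum_e2y_e(1-y_e)=2\,\OPT-2Q$. The smaller of the two costs is at most their average with weights $2/(K+2)$ and $K/(K+2)$, and in this average $Q$ cancels.
\end{proof}

As an illustration, let $L$ be the majority labeling of all $k$ inputs, so that wrong pairs have $y_e\ge1/2$. Take a bad triangle with pairs $e,f,h$, where $e$ is wrong. Either $f$ or $h$ is wrong too, or \eqref{eq:triangle} reads $y_f+y_h\ge y_e$. In both cases $y_f+y_h\ge1/2$, and so $y_e^2+y_f^2+y_h^2\ge1/4+1/8$. Thus $\frac83y_e^2$ is a cover. Since $(1-2y_e)q_e\le0$, we may take $\delta=0$ and $K=8/3$, which gives the ratio $11/7$ of Ailon et al.

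\section{Sampling Methods for Consensus Clustering}\label{sec:sampling}

As in the analysis of \cite{ck}, draw $R$ inputs uniformly with replacement, and let $L$ label each pair by the majority of the draws. Ties are broken arbitrarily unless we say otherwise. Costs are still measured against all $k$ inputs. With $\Phi$ the standard normal distribution function, the function of Cordner and Kollios is
\begin{equation}\label{eq:g}
g(R)=1+\sup_{0<p\le1/2}\frac{1-2p}{p}\,\mathrm{Err}(R,p),
\qquad
\mathrm{Err}(R,p)=1-\Phi\!\left(\frac{\sqrt R\,(1/2-p)}{\sqrt{p(1-p)}}\right).
\end{equation}

\subsection{Pivot on Sampled Inputs}

Assume $R\ge3$, and put $m=\lceil R/2\rceil$ and $M=\lceil m(3m-4)/2\rceil$. Let $X_e\sim\Bin(R,y_e)$ count the draws that disagree with $\C^*$ on $e$. Every label agrees with at least $m$ draws, so wrong pairs have $X_e\ge m$. We repeat the illustration above with $X_e(X_e-1)$ in place of $y_e^2$.

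\begin{lemma}\label{lem:cover}
The numbers $c_e=X_e(X_e-1)/M$ form a cover, and $\EE c_e=R(R-1)y_e^2/M$.
\end{lemma}

\begin{proof}
Take a bad triangle with pairs $e,f,h$, where $e$ is wrong. We claim that $S=X_f+X_h\ge m$. This is clear if $f$ or $h$ is wrong. Otherwise, each of the at least $m$ draws that agree with $L$ on $e$ must disagree with $L$, and hence with $\C^*$, on $f$ or $h$. This proves the claim. The sum of $X(X-1)$ over the triangle is thus an integer that is at least
\[
m(m-1)+\frac{S^2}{2}-S\ \ge\ m(m-1)+\frac{m^2}{2}-m=\frac{m(3m-4)}{2}.
\]
The formula for $\EE c_e$ is the second factorial moment of the binomial distribution.
\end{proof}

The other term of \eqref{eq:pair} is handled by the usual comparison of a binomial tail with a geometric series \cite[Chapter VI]{feller}.

\begin{lemma}\label{lem:tail}
We have $(1-2y_e)q_e\le\kappa_my_e^2$, where $\kappa_m=\max_{0\le y\le1}\binom{2m}{m}y^{m-2}(1-y)^{m+1}$.
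\end{lemma}

\begin{proof}
We may assume $y=y_e<1/2$. Since $R\le2m$, we have $q_e\le\PP(\Bin(2m,y)\ge m)$. Each term of this tail is at most $y/(1-y)$ times the one before it. Hence $q_e\le\binom{2m}{m}y^m(1-y)^m\cdot\frac{1-y}{1-2y}$.
\end{proof}

\subsection{Approximation Results}

By the last two lemmas, \eqref{eq:pair} holds with $\delta=0$ and
\begin{equation}\label{eq:K}
K=\frac{2m(2m-1)}{M}+\kappa_m .
\end{equation}
What remains is to compare constants.

\begin{theorem}\label{thm:main}
Let $R\ne2$, and if $R=4$ let ties be broken by a fair coin. Then the better of Pivot on $R$ sampled inputs and a random input is an expected $[(6/7)g(R)+5/7]$-approximation for consensus clustering. For $R\ge3$ its ratio is in fact at most
\begin{equation}\label{eq:ratio}
\frac{11}{7}+\frac{9}{7(7\sqrt m-4)},\qquad m=\lceil R/2\rceil .
\end{equation}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:best} gives exactly \eqref{eq:ratio} for $\delta=0$ and $K=K_m:=\frac83+\frac{2}{\sqrt m-1}$. We check that \eqref{eq:pair} holds with these values.

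For $m=2$, take as the cover the indicator of the wrong pairs. For $R=3$ we have $q_e\le\EE[X_e(X_e-1)]/2$, and for $R=4$ the fair coin gives $q_e\le\EE[X_e(X_e-1)]/4$. Both bounds equal $3y_e^2$. The left side of \eqref{eq:pair} is therefore at most $2q_e\le6y_e^2$, and $6<K_2$.

For $m=3$, the value \eqref{eq:K} is $\frac{30}{8}+20\cdot\frac15\bigl(\frac45\bigr)^4<5.39<K_3$.

For $m\ge4$, we use the standard consequence of Stirling's formula \cite{robbins} that
\[
\binom nj y^j(1-y)^{n-j}\le\sqrt{\frac{n}{2\pi j(n-j)}}\qquad(0<j<n,\ 0\le y\le1).
\]
Since $\binom{2m}{m}=\frac{2(m+1)}{m-1}\binom{2m-1}{m-2}$, it gives
\[
\kappa_m\le\frac{2\sqrt m}{m-1}\sqrt{\frac1{2\pi}\cdot\frac{m+1}{m}\cdot\frac{2m-1}{m-2}}
\le\frac{2\sqrt m}{m-1}\sqrt{\frac{35}{16\pi}}\le\frac{7\sqrt m}{4(m-1)} .
\]
The first term of \eqref{eq:K} is at most $\frac83+\frac{20}{9m-12}\le\frac83+\frac{10}{4(m-1)}$. As $7\sqrt m+10\le8(\sqrt m+1)$, the two terms add up to at most $K_m$. This proves \eqref{eq:ratio}.

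To compare with $g$, take $p=\frac12-\frac1{2\sqrt{R+1}}$ in \eqref{eq:g}. The argument of $\Phi$ is then 1, so
\[
g(R)-1\ge\frac{2(1-\Phi(1))}{\sqrt{R+1}-1}>\frac{0.315}{\sqrt{R+1}-1}.
\]
For $R=1$ this exceeds $1/2$, so the claimed ratio exceeds 2 and the random input alone attains it. For $m\ge2$ we have $\sqrt{2m+1}\le1.47\sqrt m+0.16$, because the difference of the squares is increasing in $m$ and positive at $m=2$. The last denominator is then at most $0.21(7\sqrt m-4)$. Hence $g(R)-1\ge3/(2(7\sqrt m-4))$, which says that \eqref{eq:ratio} is at most $(6/7)g(R)+5/7$.
\end{proof}

\subsection{Small Samples and the Exact Tail}\label{sec:exceptions}

\begin{proposition}
For $R=2$, with tied pairs labeled $+$ as in \cite{ck}, \textsc{Best} is not a $[(6/7)g(2)+5/7]$-approximation.
\end{proposition}

\begin{proof}
Let $V$ consist of $k\ge200$ disjoint pairs. Input $i$ joins the $i$th pair and leaves all other nodes alone. A clustering that joins $j$ of these pairs and nothing else costs $1+j(1-2/k)$, so $\OPT\le1$. Every input has $j=1$, and Pivot returns $j\in\{1,2\}$. The ratio is thus at least $2-2/k\ge1.99$.

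Cordner and Kollios report $g(2)\approx1.434$, which makes their bound about $1.94$. For a rigorous estimate, let $x$ be the argument of $\Phi$ in \eqref{eq:g}. When $R=2$ we have $(1-2p)/p=x(x+\sqrt{x^2+2})$. Komatu's inequality \cite[equation (3)]{duembgen} states that $1-\Phi(x)<2\Phi'(x)/(x+\sqrt{x^2+2})$ for $x\ge0$. Hence $g(2)\le1+2\max_x x\Phi'(x)=1+2\Phi'(1)<1.484$, and $(6/7)g(2)+5/7<1.987$.
\end{proof}

Independent fair coins do not help here. If each input joins its own $N$ pairs, Pivot joins either $N$ or $\Bin(2N,1/2)$ pairs, and the ratio again tends to $2-2/k$ as $N$ grows.

For $R=4$ with arbitrary ties we do not reach the stated value, but we come close.

\begin{proposition}
For $R=4$ and any tie rule, \textsc{Best} is an expected $11/6$-approximation.
\end{proposition}

\begin{proof}
Take the indicator of the wrong pairs as the cover. With $y=y_e$ we have $q_e\le\PP(X_e\ge2)=y^2(6-8y+3y^2)$. Give weight $1/5$ to Pivot and $4/5$ to the random input. By Lemma~\ref{lem:pivot}, the pair $e$ contributes at most
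\[
\tfrac15\bigl(y+2(1-y)q_e\bigr)+\tfrac85y(1-y)\le y\Bigl(\tfrac95+\tfrac25\,y\,\psi(y)\Bigr),
\qquad \psi(y)=2-14y+11y^2-3y^3 .
\]
The function $\psi$ is decreasing, and $\psi(y)\le2-12y$ on $[0,1/6]$. So $y\,\psi(y)\le1/12$ on $[0,1]$, and the ratio is at most $9/5+1/30=11/6$.
\end{proof}

Both exceptions come from the normal estimate. Define $g^*$ as in \eqref{eq:g}, but with $\mathrm{Err}(R,p)$ replaced by $\PP(\Bin(R,p)\ge R/2)$. This is the exact probability that the rule of \cite{ck} labels a pair $+$ when a fraction $p$ of the inputs join it.

\begin{theorem}
For every $R\ge1$ and every tie rule, \textsc{Best} is an expected $[(6/7)g^*(R)+5/7]$-approximation.
\end{theorem}

\begin{proof}
For odd $R\ge5$ we have $R(R-1)/M\le\frac{8R(R-1)}{(R+1)(3R-5)}\le\frac83$. By Lemma~\ref{lem:cover} and the definition of $g^*$, condition \eqref{eq:pair} holds with $\delta=g^*(R)-1$ and $K=8/3$. This gives the smaller ratio $(3/7)g^*(R)+8/7$.

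For even $R\ge6$ we use Slud's inequality \cite{slud}: if $0<p\le1/2$ and $j$ is an integer with $Rp\le j\le R(1-p)$, then $\PP(\Bin(R,p)\ge j)\ge1-\Phi\bigl((j-Rp)/\sqrt{Rp(1-p)}\bigr)$. Taking $j=R/2$ shows that $g^*(R)\ge g(R)$, and Theorem~\ref{thm:main} applies.

For $R\le4$, take $p=1/4$. If $R\in\{1,2,4\}$, this gives $g^*(R)\ge3/2$, so the claimed ratio is at least 2. If $R=3$, it gives $g^*(3)\ge21/16$, so the claimed ratio exceeds the $7/4$ that follows from $K=6$ in the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}

The sampling bound comes from one cancellation. Pivot exceeds the optimum by at most $K\sum_e y_e^2$ in expectation, while a random input falls short of twice the optimum by $2\sum_e y_e^2$. Sampling only moves $K$ from $8/3$ to $8/3+O(1/\sqrt R)$. It remains open whether the constant $(6/7)g(4)+5/7$ holds for four samples when ties are not broken fairly.

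\end{document}
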